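# Covering Trees and TRW Bounds by Moving Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise energies in computer vision are often bounded from below by distributing their terms over trees. Yarkony, Fowlkes and Ihler showed that a single covering tree, in which only nodes are duplicated, attains the same optimal bound as the spanning trees of tree-reweighted belief propagation (TRW). We prove this theorem by one short induction, which removes the leaves of one decomposition and places their terms directly on the other. The same induction gives both inequalities. It uses no duality, no optimality condition and no intermediate bound. We also prove the monotonicity of the covering tree update from a single identity.

## 1. Introduction

Matching features between images, like many labeling problems in vision, leads to an energy with one term for each node and each edge of a graph. Such an energy is easy to minimize on a tree and hard to minimize in general. A standard compromise is to share its terms among several trees and minimize each separately, which gives a lower bound [10, 4, 6].

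Yarkony, Fowlkes and Ihler [12] replace these trees by one *covering tree*, which has one copy of each edge and possibly several copies of each node. Their main result (Theorem 3.4 of [12]) is that the best bound is unchanged. They first prove by perturbation that, at optimal parameters, the copies of a node have a minimizing state in common. This lets them split the spanning trees into single edges, merge duplicates and join the pieces again.

Two other routes to the result are known. The first uses linear programming duality, together with the fact that locally consistent marginals on a tree come from a joint distribution. Wainwright et al. [10] take this route for TRW. Johnson et al. [3, Proposition 2] take it for general graphs of replicated nodes, including trees obtained by unwinding cycles.

The second route compares a tree decomposition with a third bound, the best sum of local minima over all reparameterizations of the energy. Savchynskyy [7, Section 9.4] treats acyclic decompositions in this way, using the tightness of the third bound on trees. Sontag and Jaakkola [8] give monotone transformations between such dual formulations. The argument closest to ours is that of Kolmogorov and Schoenemann [5, Lemma 6.1], who reparameterize a junction tree by induction until its minimum is a sum of local minima.

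Our elementary step is borrowed from this second route. Eliminating a leaf is ordinary dynamic programming [1], and adding a message in one place while subtracting it in another is the usual reparameterization [11, 9]. What we contribute is the statement proved by induction: parameters on *any* forest of copies can be moved to *any* cover of the graph without lowering the minimum. With this statement the third bound is not needed, and the two halves of the theorem are the same claim.

In section 2 we define the TRW bound. Section 3 defines the covering tree bound, proves the equivalence and compares the proof with earlier ones. Section 4, which is not needed for the equivalence, shortens the proof that the fixed point update of [12] is monotone.

## 2. Bounds from Copies of a Graph

Let $G$ be a finite simple graph in which each node $i$ has a finite nonempty set of states. Real-valued functions $\theta_i$ and $\theta_{ij}$ on its nodes and edges define the energy

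$$E(X,\theta)=\sum_i\theta_i(X_i)+\sum_{ij}\theta_{ij}(X_i,X_j). \tag{1}$$

Each edge is counted once, and $\theta_{ji}(l,k)$ means $\theta_{ij}(k,l)$.

A *graph over $G$* is a finite graph $F$ with a map $\pi$ from its nodes to those of $G$ that takes edges to edges. We call $v$ a *copy* of $\pi(v)$ and give it the same states. Likewise an edge $uv$ is a copy of $\pi(u)\pi(v)$. We call $F$ a *cover* if every node and every edge of $G$ has at least one copy.

Parameters $\phi=\{\phi_v,\phi_{uv}\}$ on $F$ define an energy as in (1), in which different copies choose their states independently. We write its minimum as

$$L(\phi)=\min_X E(X,\phi).$$

The *totals* of $\phi$ are the parameters on $G$ obtained by summing over copies:

$$\sum_{v:\ \pi(v)=i}\phi_v\quad\text{at node } i,\qquad\qquad \sum_{uv:\ \pi(u)=i,\ \pi(v)=j}\phi_{uv}\quad\text{at edge } ij.$$

For a cover $F$, define

$$B(F)=\sup\{L(\phi):\ \phi\text{ on }F\text{ has totals }\theta\}. \tag{2}$$

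Giving every copy of $i$ the state $X_i$ reproduces $E(X,\theta)$, so $B(F)\le\min_X E(X,\theta)$. The supremum is the value of a feasible bounded linear program and is therefore a maximum, although we will not use this.

Now take any finite collection of spanning trees of $G$ that together contain every edge. Their disjoint union $F_{TRW}$ is a cover. Parameters on it consist of one vector $\theta^t$ supported on each tree, and the trees are minimized independently. Thus (2) is the TRW bound:

$$B(F_{TRW})=\max_{\sum_t\theta^t=\theta}\ \sum_t\min_{X^t}E(X^t,\theta^t)=E_{TRW}.$$

Positive weights on the trees, as in [10], can be absorbed into the $\theta^t$.

## 3. The Covering Tree Bound

A *covering tree* $F_{CT}$ is a cover that is a tree and has exactly one copy of each edge. If parameters on it have totals $\theta$, the copy of $ij$ must carry $\theta_{ij}$ itself. The only freedom lies in dividing each $\theta_i$ among the copies of $i$. Thus (2) is the covering tree bound of [12]:

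$$B(F_{CT})=\max_{\sum_{\pi(v)=i}\phi_v=\theta_i}\ \min_X\Big[\sum_v\phi_v(X_v)+\sum_{uv}\theta_{\pi(u)\pi(v)}(X_u,X_v)\Big]=E_{CT}.$$

### 3.1. Equivalence of the two bounds

The idea is that the terms of a leaf and its edge, minus the message that the leaf sends, form a nonnegative function. Such a function can be placed on any copy of that edge without lowering the energy. In the following lemma the totals are arbitrary and $F$ need not be a cover, so we are free to delete its leaves.

**Lemma 3.1** *Let $F$ be a forest over $G$ and let $H$ be a cover of $G$. For any parameters $\phi$ on $F$ there are parameters $\psi$ on $H$ with the same totals and with $L(\psi)\ge L(\phi)$.*

**Proof** We use induction on the number of edges of $F$. If there are none, start with zero parameters on $H$ and add each $\phi_v$ to some copy of $\pi(v)$. The totals agree, and every configuration of $H$ has energy at least $\sum_v\min_k\phi_v(k)=L(\phi)$.

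Otherwise $F$ has a leaf $v$, with neighbor $u$. Put

$$m(k)=\min_l\,[\phi_{uv}(k,l)+\phi_v(l)].$$

Delete $v$ and the edge $uv$, and add $m$ to $\phi_u$. This carries out the minimization over $X_v$, so the minimum energy is still $L(\phi)$. By induction there are parameters $\psi'$ on $H$ with the same totals as this smaller forest and with $L(\psi')\ge L(\phi)$.

Since $H$ is a cover, it has an edge $ab$ with $a$ a copy of $\pi(u)$ and $b$ a copy of $\pi(v)$. Obtain $\psi$ from $\psi'$ by adding $\phi_{uv}$ at $ab$, $\phi_v$ at $b$, and $-m$ at $a$. This restores the two deleted terms and cancels $m$, so $\psi$ has the same totals as $\phi$. For every configuration $Y$ of $H$,

$$E(Y,\psi)=E(Y,\psi')+\big[\phi_{uv}(Y_a,Y_b)+\phi_v(Y_b)-m(Y_a)\big]\ \ge\ L(\phi),$$

because the bracket is nonnegative by the definition of $m$. ∎

**Theorem 3.2** (Theorem 3.4 of [12]) *For any collection of spanning trees containing every edge of $G$, and any covering tree of $G$, we have $E_{TRW}=E_{CT}$.*

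**Proof** Each of $F_{TRW}$ and $F_{CT}$ is both a forest and a cover. Lemma 3.1 with $(F,H)=(F_{TRW},F_{CT})$ gives $E_{TRW}\le E_{CT}$. Exchanging $F$ and $H$ gives $E_{CT}\le E_{TRW}$. ∎

### 3.2. Discussion

Table 1 lists what each argument needs beyond the definitions. Each earlier route has a step that exploits the absence of cycles, and further steps that connect the two bounds to a common third object. In Lemma 3.1 the step that exploits the absence of cycles also performs the comparison. The duality route does give additional information, since it identifies the common value with the local polytope relaxation. That identification is not part of the theorem.

| Argument | Intermediate object | Facts required |
|---|---|---|
| Splitting and joining [12] | Decomposition into single edges | Agreement at an optimum, via three auxiliary lemmas; joining; splitting; merging duplicate edges |
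| Duality [10, 3] | Local polytope | Strong duality; extension of consistent marginals on a tree; identification of marginals across copies |
| Reparameterization [7], cf. [8, 5] | Best sum of local minima | Tightness of that bound on trees; comparison with a decomposition in each direction |
| Moving leaves | None | Lemma 3.1 |

*Table 1. Ingredients of the proofs of equivalence.*

The proof gives somewhat more than the theorem. It shows that all covers that are forests have the same bound, whether or not $G$ is connected, and that no cover has a smaller one. It converts arbitrary parameters, optimal or not, using one message per edge of $F$. It also uses only addition, subtraction and minimization. Hence for integer $\theta$ the two bounds remain equal when both are restricted to integer parameters.

Hard constraints, such as those of one-to-one matching, need only a small change. Allow parameters in $\mathbb R\cup\{+\infty\}$, fix a real $c$, and prove by the same induction that $L(\phi)\ge c$ yields a $\psi$ with $L(\psi)\ge c$. At each leaf, replace $m$ by $\min(m,M)$, where the real number $M$ is large enough that the smaller forest still has minimum at least $c$. Such an $M$ exists because there are finitely many configurations. Only finite quantities are then subtracted, and the bracket is still nonnegative. Since $c$ is arbitrary, the two suprema again agree.

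The assumption that $F$ is a forest cannot be dropped. Let $F=G$ be a triangle with binary states, zero singleton terms and cost $1$ on each edge whose ends agree. Its minimum is $1$. Let $H$ be a covering path with four nodes. For any parameters on $H$ with these totals, the energies of the two alternating configurations sum to zero, so the minimum is at most $0$.

## 4. Monotone Bound Optimization

To optimize the bound, Yarkony et al. average min-marginals across copies. Let $\phi$ be parameters on a cover, and let

$$\mu_v(k)=\min_{X:\,X_v=k}E(X,\phi).$$

Choose a nonempty set $S$ of nodes of the cover, and let $S_i$ be the set of copies of $i$ in $S$. For $v\in S_i$, let $\bar\mu_v$ be the average of $\mu_w$ over $w\in S_i$. The update with step size $1/|S|$ is

$$\bar\phi_v=\phi_v-\frac1{|S|}(\mu_v-\bar\mu_v)\qquad(v\in S), \tag{3}$$

with all other parameters unchanged. The changes sum to zero over each $S_i$, so the totals are preserved.

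The proof of monotonicity in [12] adapts a reparameterization from [8], in which each edge is weighted by the number of nodes of $S$ on either side of it. We instead divide the whole energy into $|S|$ equal shares and subtract one min-marginal from each. Globerson and Jaakkola [2] use this device on a single edge or cluster. It requires no tree structure.

**Theorem 4.1** (cf. Theorem 4.1 of [12]) *On any cover, the update (3) satisfies $L(\bar\phi)\ge L(\phi)$. The inequality is strict if, for some nonempty $S_i$, the functions $\mu_w$ with $w\in S_i$ have no common minimizer.*

**Proof** For every configuration $X$,

$$E(X,\bar\phi)=\frac1{|S|}\sum_{v\in S}\Big(\big[E(X,\phi)-\mu_v(X_v)\big]+\bar\mu_v(X_v)\Big).$$

Each square bracket is nonnegative by the definition of $\mu_v$. Every $\mu_w$ has minimum $L(\phi)$, so $\bar\mu_v(X_v)\ge L(\phi)$. This proves the first claim. If the $\mu_w$ with $w\in S_i$ have no common minimizer, their average exceeds $L(\phi)$ at every state. Then $E(X,\bar\phi)>L(\phi)$ for each of the finitely many $X$. ∎

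Some condition is needed for strictness, since the update does nothing when the min-marginals already agree. Taking the cover to be $F_{TRW}$ and $S$ to be a set of copies of one node gives the agreement lemma (Lemma 3.1 of [12]) as a special case.

## 5. Conclusion

Spanning tree decompositions and covering trees are both forests of copies of the original graph. Parameters can be moved from either one to the other, a leaf at a time, without lowering the minimum energy, and so their optimal bounds are equal. The agreement condition from which this equality was derived in [12] is not needed for it, and follows separately from the identity that makes the fixed point update monotone.
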